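# When collocated designs are optimal for cokriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks whether the variables of a multivariate spatial experiment should be measured at common sites. We consider $p$ variables, observed without error, with a proportional covariance $K(x,y)\Sigma$. For an arbitrary design, a weak majorization inequality compares the standardized cokriging error matrix with the $p$ separate kriging variances. With known means, it holds for all designs and all $\Sigma$ if and only if the precision matrices of $K$ are M-matrices up to signs. This class contains the completely monotone covariances on the line, the exponential covariance on a river network, and conditional autoregressions with nonnegative weights.

In this class, every design is matched or beaten by a collocated design built on one of its own site sets. This holds for integrated Mahalanobis loss, integrated log generalized variance, prediction entropy, and the largest standardized error of a linear combination. For the exponential covariance on an interval, with known means and both ends observed, the equispaced collocated design is the unique optimum for the two integrated criteria among all designs with $pn$ measurements. For the maximum generalized variance its efficiency is at least $3/4$ when $p=2$ and at least $4/e^2$ for all $p$, and both constants are sharp. For the integrated log generalized variance, this design is also asymptotically optimal in nondegenerate stationary models with spectral decay $\omega^{-2}$, proportional or not.

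## 1 Introduction

Cokriging predicts several correlated spatial variables from measurements on all of them. A water authority, for example, may need maps of pH, phosphate and dissolved oxygen along a river. It can measure every variable at the same stations, which gives a *collocated* design, or assign each variable its own stations. This choice comes before any question about spacing.

Dasgupta, Mukhopadhyay and Keith (2020) obtained exact optimal designs within the collocated class. They showed that, for proportional and some related covariances, collocated cokriging reduces to kriging. They then proved that equal spacing is G- and I-optimal for an Ornstein–Uhlenbeck primary variable. Their reduction casts doubt on collocation itself. A collocated design gains nothing from the correlation between the variables, whereas separate stations let each variable fill the gaps of the others.

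We show that this gain disappears when the variables are assessed jointly. Let $C(t)$ be the error covariance matrix of cokriging at a site $t$. Let $s_i(t)$ be the kriging variance, under $K$, from the sites of variable $i$ alone. If the precision matrices of $K$ are M-matrices up to signs, then simple cokriging from any design satisfies

$$
\operatorname{tr}\{\Sigma^{-1}C(t)\}\ \ge\ \sum_{i=1}^p s_i(t),\qquad \det C(t)\ \ge\ \det\Sigma\,\prod_{i=1}^p s_i(t). \tag{1}
$$

Collocated designs give equality. No condition is placed on the size or the signs of the correlations in $\Sigma$.

The contributions of this article are:

1. an eigenvalue inequality that implies (1), and a characterization of the covariances for which it holds;
2. the optimality of collocation in that class, for the criteria of Theorem 5.1;
3. explicit optimal designs, and a sharp minimax efficiency bound, for the exponential covariance on an interval;
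4. extensions to unknown $\Sigma$, to sequential sampling of Gaussian fields, and asymptotically to some models that are not proportional.

Our criteria are unchanged by invertible linear transformations of the response vector. The results do not apply to the error of a single primary variable, which can benefit from separate stations. They also do not cover independent measurement errors.

The closest earlier work is that of Li and Zimmerman (2015). They studied the degree of collocation of optimal designs through analytical results and examples, and found collocated designs highly efficient in many cases. Bueso et al. (1999) constructed multivariate entropy designs numerically. Zhang and Cai (2015), Lim and Wu (2022) and Chen, Fan and Wang (2026) studied the gain of cokriging for one target variable. The exact designs of Baldi Antognini and Zagoraiou (2010) are univariate. Those of Dette and Solinus (2026), for separable space–time models, are optimal among product designs, which are the analogue of collocated designs. We know of no earlier theorem that proves collocation optimal against all competing designs for arbitrary $p$, $\Sigma$ and sample size.

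Sections 2 and 3 describe the models and covariance functions. Section 4 compares cokriging with kriging, and Section 5 derives the optimal designs. Illustrations and concluding remarks are given in Sections 6 and 7.

## 2 Cokriging models and their estimation

Let $Z=(Z_1,\dots,Z_p)^T$ be a random field on a set $\mathcal D$, with constant mean and

$$
\operatorname{Cov}\{Z(x),Z(y)\}=K(x,y)\,\Sigma . \tag{2}
$$

The matrix $\Sigma$ is positive definite, and so is $K_V=(K(x,y))_{x,y\in V}$ for every finite $V\subset\mathcal D$.

A *design* is a list $\xi=(A_1,\dots,A_p)$ of finite subsets of $\mathcal D$. The data are the values $Z_i(x)$, $x\in A_i$. The design is *collocated* if the sets $A_i$ coincide, and *nested* if they are totally ordered by inclusion.

### 2.1 Simple cokriging

Here the mean is known and is taken to be zero. Let $C(t)$ be the error covariance matrix of the best linear predictor of $Z(t)$. Define

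$$
M(t)=\Sigma^{-1/2}C(t)\Sigma^{-1/2},\qquad\text{with eigenvalues } m_1(t)\ge\dots\ge m_p(t).
$$

The field $W=\Sigma^{-1/2}Z$ has covariance $K(x,y)I_p$, and $Z_i=v_i^TW$, where the columns $v_1,\dots,v_p$ of $\Sigma^{1/2}$ form a basis of $\mathbb R^p$. Thus $M(t)$ is the error covariance for predicting $W(t)$.

Let $s(t;A)$ be the kriging variance at $t$ of a scalar field with covariance $K$ observed on $A$. It vanishes exactly when $t\in A$. We write $s_i=s(t;A_i)$, and $s_{(1)}\ge\dots\ge s_{(p)}$ for the ordered values.

### 2.2 Ordinary cokriging

Here the $p$ means are unknown and every $A_i$ is nonempty. The same symbols then refer to best linear unbiased predictors. We use the standard fact that their error covariances are the limits, as $\tau\to\infty$, of the simple cokriging error covariances for the kernel $K+\tau$.

## 3 Covariance functions

We use two conditions on $K$.

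**(M)** For every finite $V$ there are signs $\varepsilon_x=\pm1$ such that $\varepsilon_x\varepsilon_y(K_V^{-1})_{xy}\le0$ for all distinct $x,y\in V$.

**(M+)** For every finite $V$, the matrix $K_V^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.

Condition (M) says that all partial correlations are nonnegative after a change of signs. It is known in probability as the condition for a squared Gaussian field to be infinitely divisible (Bapat, 1989; Eisenbaum and Kaspi, 2006). The following examples are standard, and Appendix A verifies them.

| Domain | Covariance | Condition |
|---|---|---|
| Line | Completely monotone: $\int_{(0,\infty)} e^{-\theta\lvert x-y\rvert}G(d\theta)$, with $G$ a finite nonzero measure | (M+) |
| River network (finite metric tree) | Exponential in stream distance | (M) |
| Compact metric graph | Whittle–Matérn with $\alpha=1$ (Bolin, Simas and Wallin, 2024) | (M+) |
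| Finite graph, such as a lattice in any dimension | Proper conditional autoregression with nonnegative weights | (M) |

The first row includes the exponential covariance, the powered exponential with exponent at most one, and the Matérn covariances with smoothness $\nu\le1/2$. Matérn covariances on the line with $\nu>1/2$ do not satisfy (M).

## 4 Comparison of cokriging with kriging

We begin with the case of equality. This decoupling is familiar from nested multifidelity experiments (Kennedy and O'Hagan, 2000).

**Lemma 4.1.** *For any $K$ and any nested design, in simple or ordinary cokriging, the eigenvalues of $M(t)$ are $s_1,\dots,s_p$.*

*Proof.* Relabel the variables so that $A_1\supseteq\dots\supseteq A_p$. Write $\Sigma=RR^T$ with $R$ lower triangular, and put $Y=R^{-1}Z$. Observing $Z_1,\dots,Z_i$ at a site is equivalent to observing $Y_1,\dots,Y_i$ there. So the data are equivalent to the values of $Y_i$ on $A_i$, for $i=1,\dots,p$.

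The fields $Y_i$ are uncorrelated, each has covariance $K$, and in the ordinary case their means are unrestricted. Hence $R^{-1}C(t)R^{-T}=\operatorname{diag}(s_i)$. This matrix is orthogonally similar to $M(t)$. ∎

The next lemma is the main step. Its proof applies the level-set extension of Choquet (1954) and Lovász (1983) to a set function whose values are orthogonal projections.

**Lemma 4.2.** *Let $K$ satisfy (M), let $W$ have mean zero and covariance $K(x,y)I_p$, and let $v_1,\dots,v_p$ be any basis of $\mathbb R^p$. Suppose $v_i^TW$ is observed on $A_i$, and $t\notin\bigcup_i A_i$. Then the error covariance $M$ of the best linear predictor of $W(t)$ satisfies*

$$
\operatorname{tr}M^{-1}\le\sum_{i=1}^p \frac1{s_i}.
$$

*Proof.* Put $V=\{t\}\cup\bigcup_iA_i$ and $L=K_V^{-1}$. Replacing $W(x)$ by $\varepsilon_xW(x)$ changes neither $M$ nor the $s_i$. So we may assume that $L_{xy}\le0$ for $x\ne y$. For a scalar or vector function $u$ on $V$, let

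$$
\mathcal E(u)=\sum_{x,y\in V}L_{xy}\,u(x)^Tu(y).
$$

Only second moments matter, so take $W$ Gaussian. Given that all the data are zero, its density is proportional to $e^{-\mathcal E(u)/2}$ on the subspace where the data vanish. Integrating out everything except $u(t)$ gives

$$
\eta^TM^{-1}\eta=\min\{\mathcal E(u):\ u(t)=\eta,\ \ v_i^Tu(x)=0\text{ for all } i \text{ and } x\in A_i\}. \tag{3}
$$

In the same way $1/s_i=\mathcal E(h_i)$, where $h_i$ minimizes $\mathcal E$ among scalar functions that equal $1$ at $t$ and $0$ on $A_i$. Since $\mathcal E(|h|)\le\mathcal E(h)$, we may take $h_i\ge0$.

For $B\subseteq\{1,\dots,p\}$, let $\Pi_B$ be the orthogonal projection onto

$$
H_B=\{u\in\mathbb R^p:\ v_j^Tu=0\text{ for all }j\notin B\}.
$$

This space has dimension $|B|$, and $H_B\cap H_{B'}=H_{B\cap B'}$. The product $\Pi_B\Pi_{B'}$ fixes every vector of $H_{B\cap B'}$. Therefore

$$
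\operatorname{tr}(\Pi_B\Pi_{B'})=\|\Pi_B\Pi_{B'}\|_F^2\ \ge\ |B\cap B'|, \tag{4}
$$

with equality when one of $B,B'$ contains the other.

Now define the symmetric matrices

$$
U(x)=\int_0^\infty\Pi_{B(x,r)}\,dr,\qquad B(x,r)=\{i:\ h_i(x)>r\}.
$$

Since every $h_i(t)$ equals $1$, we have $U(t)=I_p$. If $x\in A_i$, then $i$ lies in no $B(x,r)$, so $v_i^TU(x)=0$. Thus $u(x)=U(x)\eta$ is feasible in (3). Summing over an orthonormal basis of vectors $\eta$ gives

$$
\operatorname{tr}M^{-1}\le\sum_{x,y}L_{xy}\operatorname{tr}\{U(x)U(y)\}. \tag{5}
$$

By (4),

$$
\operatorname{tr}\{U(x)U(y)\}\ge\int_0^\infty\!\!\int_0^\infty|B(x,r)\cap B(y,r')|\,dr\,dr'=\sum_ih_i(x)h_i(y).
$$

Equality holds for $x=y$, because the sets $B(x,r)$ are nested in $r$. For $x\neq y$ we have $L_{xy}\le0$. So the right side of (5) is at most $\sum_i\mathcal E(h_i)=\sum_i1/s_i$. ∎

Call $\varphi:(0,\infty)\to\mathbb R$ *admissible* if it is nondecreasing and $\lambda\mapsto\varphi(1/\lambda)$ is convex. Set $\varphi(0)=\varphi(0+)$, which may be $-\infty$. Examples are $\log s$, $-1/s$, and $s^\gamma$ with $\gamma>0$.

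**Theorem 4.1.** *Consider model (2), with simple cokriging and $K$ satisfying (M), or with ordinary cokriging and $K$ satisfying (M+). For every $\Sigma$, every design, every $t$ and every $k$ with $s_{(k)}>0$, we have $m_k>0$ and*

$$
\sum_{i=1}^k\frac1{m_i}\ \le\ \sum_{i=1}^k\frac1{s_{(i)}}. \tag{6}
$$

*Consequently $m_1\ge s_{(1)}$, and every admissible $\varphi$ satisfies*

$$
\sum_{i=1}^p\varphi(m_i)\ \ge\ \sum_{i=1}^p\varphi(s_i). \tag{7}
$$

*In particular, both inequalities in (1) hold.*

*Proof.* Consider simple cokriging first. Let $B$ index the $k$ largest of the $s_i$, so that $t\notin A_i$ for $i\in B$. Let the columns of the $p\times k$ matrix $O$ be an orthonormal basis of $H_B$. Add to the data the values of $Z_j$, for all $j\notin B$, at every site of $\{t\}\cup\bigcup_iA_i$. This reveals the component of $W$ orthogonal to $H_B$ at those sites.

The field $W'=O^TW$ has covariance $K(x,y)I_k$ and is uncorrelated with that component. The remaining data are equivalent to the values of $(O^Tv_i)^TW'$ on $A_i$, for $i\in B$. These $k$ vectors $O^Tv_i$ form a basis of $\mathbb R^k$, because $O^T$ is onto and annihilates $v_j$ for $j\notin B$.

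By Lemma 4.2, the error covariance $M'$ of $W'(t)$ satisfies $\operatorname{tr}(M')^{-1}\le\sum_{i\in B}1/s_i$. Extra data can only reduce an error covariance, so $M\succeq OM'O^T$. Hence, for $i\le k$, the eigenvalue $m_i$ is at least the $i$th largest eigenvalue of $M'$. This proves (6).

For ordinary cokriging, write $L=K_V^{-1}$ and note that

$$
(K_V+\tau\mathbf 1\mathbf 1^T)^{-1}=L-\frac{\tau\,(L\mathbf 1)(L\mathbf 1)^T}{1+\tau\mathbf 1^TL\mathbf 1}.
$$

Under (M+) this matrix has nonpositive off-diagonal entries. So (6) holds for $K+\tau$, and we let $\tau\to\infty$.

To obtain (7), let $k$ be the number of positive $s_i$ and put $\psi(\lambda)=\varphi(1/\lambda)$. The numbers $w_i=-\psi'_+(1/s_{(i)})$, $i\le k$, are nonnegative and nonincreasing in $i$. Convexity, summation by parts and (6) give

$$
\sum_{i\le k}\{\varphi(m_i)-\varphi(s_{(i)})\}\ge\sum_{i\le k}w_i\Big(\frac1{s_{(i)}}-\frac1{m_i}\Big)\ge0 .
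$$

For $i>k$ we have $\varphi(m_i)\ge\varphi(0)=\varphi(s_{(i)})$. The choices $\varphi(s)=s$ and $\varphi(s)=\log s$ give (1). ∎

**Remark 4.1.** For two perfectly correlated variables, the analogue of Lemma 4.2 is the classical submodularity of capacity:

$$
\frac1{s(t;A_1\cup A_2)}+\frac1{s(t;A_1\cap A_2)}\le \frac1{s_1}+\frac1{s_2}.
$$

The related supermodularity of the variance was used for univariate site selection by Mahalanabis and Štefankovič (2012) and by Ma, Garnett and Schneider (2013). Theorem 4.1 is a matrix version of these inequalities.

Condition (M) cannot be weakened in (6).

**Theorem 4.2.** *Suppose $K$ does not satisfy (M). Then there are sets $A_1,A_2$ and a site $t\notin A_1\cup A_2$ such that bivariate simple cokriging violates (6) for every $\Sigma$ with nonzero correlation $\rho$.*

*Proof.* Let (M) fail on $V$, and put $L=K_V^{-1}$. Join $x\ne y$ by an edge of weight $-L_{xy}$ whenever this weight is nonzero. The weights of a graph can all be made positive by changes of sign at the vertices exactly when every cycle has a positive product of weights (Harary, 1953). So some cycle has a negative product. A shortest such cycle has no chord, since a chord would split it into two shorter cycles, one of them negative.

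Let $A_0$ consist of the sites of $V$ off this cycle. Given the scalar field on $A_0$, its precision matrix on the cycle is the corresponding submatrix of $L$. If the cycle has more than three sites, integrate out one site $y$. Its two neighbours $x,x'$ become joined with weight $L_{xy}L_{yx'}/L_{yy}$. The shorter cycle is again chordless and negative.

Repeating this step leaves three sites. Rescale the field at these sites so that their precision matrix, given $A_0$, has unit diagonal. Both sides of (6) change by the same factor. Label the sites $t,x_1,x_2$ so that the weights $a,b,c$ of the edges $tx_1$, $tx_2$, $x_1x_2$ satisfy

$$
abc<0,\qquad |c|\le|a|<1,\qquad |c|\le|b|<1 .
$$

Take $A_i=A_0\cup\{x_i\}$. Then $1/s_1=1-b^2$ and $1/s_2=1-a^2$.

Choose unit vectors $w_i\perp v_i$ with $w_1^Tw_2=\rho$. As in (3), $\eta^TM^{-1}\eta$ is the minimum over real $\alpha,\beta$ of

$$
|\eta|^2+\alpha^2+\beta^2-2a\alpha\,\eta^Tw_1-2b\beta\,\eta^Tw_2-2c\rho\,\alpha\beta .
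$$

Minimizing, and summing over an orthonormal basis of vectors $\eta$, gives

$$
\operatorname{tr}M^{-1}=2-\frac{a^2+b^2+2abc\rho^2}{1-c^2\rho^2}.
$$

Hence

$$
\operatorname{tr}M^{-1}-\frac1{s_1}-\frac1{s_2}=\frac{\rho^2|c|\,\{2|ab|-|c|(a^2+b^2)\}}{1-c^2\rho^2}.
$$

This is positive, because $|c|a^2<|ab|$ and $|c|b^2<|ab|$. ∎

## 5 Optimal designs

Assume that $K$ is bounded and measurable, and let $\mu$ be a finite measure on $\mathcal D$. For admissible $\varphi$, define

$$
I_\varphi(\xi)=\int\sum_{i=1}^p\varphi\{m_i(t)\}\,\mu(dt).
$$

The two main cases are

$$
IMSPE(\xi)=\int\operatorname{tr}\{\Sigma^{-1}C(t)\}\,\mu(dt),\qquad ILGV(\xi)=\int\log\frac{\det C(t)}{\det\Sigma}\,\mu(dt).
$$

These are the integrated mean squared Mahalanobis error and the integrated log generalized variance. Our G-criterion is the largest standardized error of a linear combination of the variables:

$$
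SMSPE(\xi)=\sup_t\,\sup_{a\ne0}\frac{a^TC(t)a}{a^T\Sigma a}=\sup_t m_1(t).
$$

Finally, let $T$ be a finite set of sites at which sampling is not allowed. We write $H_T(\xi)$ for the log determinant of the joint error covariance of $(W(t))_{t\in T}$. For a Gaussian field this is, up to constants, the entropy of the prediction errors on $T$.

### 5.1 Optimality of collocation

For a criterion $\Psi$, write $\Psi^{(1)}(A)$ for its value when $p=1$ and the sites are $A$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, every design satisfies*

$$
I_\varphi(\xi)\ge\sum_iI_\varphi^{(1)}(A_i),\qquad H_T(\xi)\ge\sum_iH_T^{(1)}(A_i),\qquad SMSPE(\xi)\ge\max_iSMSPE^{(1)}(A_i), \tag{8}
$$

*with equality for nested designs. If $\Psi$ is any of these criteria, then:*

*(i) at least one of the collocated designs $(A_i,\dots,A_i)$, $i=1,\dots,p$, is as good as $\xi$ or better;*

*(ii) if $A^*$ minimizes $\Psi^{(1)}$ over a family $\mathcal A$ of site sets, then $(A^*,\dots,A^*)$ minimizes $\Psi$ over all designs with $A_1,\dots,A_p\in\mathcal A$, for every $\Sigma$.*

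*Proof.* The first and third inequalities follow from Theorem 4.1, and the cases of equality from Lemma 4.1.

For the second, write $T=\{t_1,\dots,t_r\}$. Let $\xi_j$ be obtained by adding $t_1,\dots,t_{j-1}$ to every $A_i$. Successive conditioning gives

$$
H_T(\xi)=\sum_{j=1}^r\log\det M(t_j;\xi_j),
$$

and the same identity holds when $p=1$. In the ordinary case it follows by the limit in Section 2.2. Apply (7) with $\varphi=\log$ to each term. If $\xi$ is nested then so is each $\xi_j$, which gives equality.

Statements (i) and (ii) follow because the right sides of (8) do not increase when every $A_i$ is replaced by a set with the smallest value of $\Psi^{(1)}$. ∎

**Remark 5.1.** Statement (i) remains true if a cost $\sum_ic(A_i)+c_0(\bigcup_iA_i)$ is added to $I_\varphi$ or $H_T$. Here $c$ is any measurement cost common to the variables, and $c_0$ is any nondecreasing cost of visiting sites. One chooses the $i$ that minimizes $\Psi^{(1)}(A_i)+c(A_i)$.

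### 5.2 Optimal designs for the exponential covariance

In this subsection $\mathcal D=[0,1]$, $\mu$ is Lebesgue measure and $K(x,y)=e^{-\theta|x-y|}$. As in Dasgupta et al. (2020), both end points are observed. For $n\ge2$, let

$$
\Xi_n=\Big\{\xi:\ \{0,1\}\subseteq A_i\text{ for all }i,\ \ \sum_i|A_i|\le pn\Big\}.
$$

The variables may thus have different numbers of sites. Let $\xi_n^*$ be the collocated design with $n$ equispaced sites.

If the nearest sites to the left and right of $t$ are at distances $a$ and $b$, the simple kriging variance is

$$
q(a,b)=\frac{2\sinh(\theta a)\sinh(\theta b)}{\sinh\{\theta(a+b)\}}
$$

(Dasgupta et al., 2020, Lemma 5.1). Its maximum over a gap of length $d$ is $\tanh(\theta d/2)$.

**Theorem 5.2.** *Consider simple cokriging in this model, with any $p$, $\theta$ and $\Sigma$.*

*(i) The design $\xi_n^*$ is the unique minimizer in $\Xi_n$ of each of $IMSPE$, $ILGV$ and $SMSPE$.*

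*(ii) Suppose instead that sizes $|A_i|=n_i$ are prescribed, end points included, and that $n_{i+1}-1$ divides $n_i-1$ for each $i<p$. Then the nested design in which every $A_i$ is equispaced is the unique minimizer of $IMSPE$ and of $ILGV$.*

*Proof.* A gap of length $d$ contributes to $IMSPE^{(1)}$ and to $ILGV^{(1)}$ the amounts

$$
f_1(d)=d\coth(\theta d)-\frac1\theta,\qquad f_0(d)=d\log\frac{2}{\sinh(\theta d)}+2\int_0^d\log\sinh(\theta a)\,da .
$$

Both tend to $0$ as $d\to0$. Both are strictly convex, since

$$
f_1''(d)=\frac{2\theta\{\theta d\coth(\theta d)-1\}}{\sinh^2(\theta d)}>0,\qquad f_0''(d)=\frac{\theta^2d}{\sinh^2(\theta d)}>0 .
$$

For $\xi\in\Xi_n$, the sets $A_i$ have at most $p(n-1)$ gaps in all, with total length $p$. Append gaps of length zero until there are exactly $p(n-1)$. By (8) and Jensen's inequality,

$$
IMSPE(\xi)\ge p(n-1)f_1\Big(\frac1{n-1}\Big),\qquad ILGV(\xi)\ge p(n-1)f_0\Big(\frac1{n-1}\Big). \tag{9}
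$$

The longest gap is at least $1/(n-1)$, so also $SMSPE(\xi)\ge\tanh\{\theta/(2n-2)\}$.

Equality in any of these bounds forces every gap to equal $1/(n-1)$, that is, $\xi=\xi_n^*$. Lemma 4.1 shows that $\xi_n^*$ attains them all. For (ii), apply Jensen's inequality to each $A_i$ separately, and note that the equispaced sets are nested. ∎

**Remark 5.2.** Theorem 5.1(ii) also converts known univariate designs into optimal designs among all those with $|A_i|\le n$.

- For ordinary kriging with both ends observed, equal spacing minimizes the integrated variance (Baldi Antognini and Zagoraiou, 2010) and the maximum variance (Dasgupta et al., 2020). Hence $\xi_n^*$ minimizes $IMSPE$ and $SMSPE$ for ordinary cokriging with both ends observed.
- For simple cokriging with free end points, $IMSPE$ is minimized by collocating the design in Theorem 3.5 of Dette and Solinus (2026).

We next consider the maximum generalized variance,

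$$
SGV(\xi)=\sup_t\{\det M(t)\}^{1/p}.
$$

Collocation need not be optimal here, since separate stations keep the peaks of the $p$ variances apart. The next theorem gives the largest possible gain. Put

$$
u_k=\frac{k-1/2}{p}\quad(k=1,\dots,p),\qquad \gamma_p=4\Big(\prod_{k=1}^pu_k\Big)^{2/p}.
$$

**Theorem 5.3.** *Consider simple cokriging in this model and let $d=1/(n-1)$. For all $\theta$, $\Sigma$ and $\xi\in\Xi_n$,*

$$
SGV(\xi)\ \ge\ \Big[\prod_{k=1}^pq\{u_kd,(1-u_k)d\}\Big]^{1/p}\ \ge\ \gamma_p\,SGV(\xi_n^*). \tag{10}
$$

*No larger constant depending only on $p$ is valid. Moreover $\gamma_2=3/4$, $\gamma_p\ge4/e^2$ for all $p$, and $\gamma_p\to4/e^2$.*

*Proof.* By (1), $\det M(t)\ge\prod_is_i(t)$. Appendix B finds a site $t$ at which $\prod_i s_i(t)$ is at least the product in (10). This proves the first inequality.

The function $\sinh(y)/y$ is log-convex on $(0,\infty)$. Therefore

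$$
\frac{q\{ud,(1-u)d\}}{\tanh(\theta d/2)}=\frac{\sinh(\theta ud)\sinh\{\theta(1-u)d\}}{\sinh^2(\theta d/2)}\ge4u(1-u).
$$

Since $SGV(\xi_n^*)=\tanh(\theta d/2)$ and $1-u_k=u_{p+1-k}$, the second inequality follows.

For sharpness, take $\Sigma=I_p$, $n\ge3$ and $d'=1/(n-2)$. Let $A_i$ consist of $0$, $1$ and the points of the lattice $(i/p+\mathbb Z)d'$ in $(0,1)$. This design lies in $\Xi_n$. Let $y\in[0,d'/p)$ be the distance from $t$ to the nearest point on its left in the union of these lattices. Since $q$ increases in each argument,

$$
\det M(t)=\prod_is_i(t)\le\prod_{k=0}^{p-1}q\Big(y+\frac{kd'}p,\ d'-y-\frac{kd'}p\Big).
$$

The right side is log-concave in $y$ and symmetric about $y=d'/(2p)$. So it is at most $\prod_kq\{u_kd',(1-u_k)d'\}$. As $n\to\infty$, we have $q\{ud',(1-u)d'\}/\tanh(\theta d/2)\to4u(1-u)$. This proves sharpness.

Finally, $p^{-1}\sum_k\log u_k$ is the midpoint rule for $\int_0^1\log u\,du=-1$. It converges to $-1$, and by concavity it is at least $-1$. ∎

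### 5.3 Optimal designs with unknown parameters

The design $\xi_n^*$ in Theorem 5.2 depends on neither $\theta$ nor $\Sigma$. It is therefore pseudo-Bayesian optimal for every prior under which the expected criterion exists. For unknown $\Sigma$ a stronger statement holds, which accounts for the error of estimating $\Sigma$ and allows sequential sampling.

**Theorem 5.4.** *Let $Z$ be a Gaussian field with known mean and covariance (2), where $K$ is known and satisfies (M) and $\Sigma$ is unknown. Suppose $A^*$ minimizes $IMSPE^{(1)}$ among sets of at most $n$ sites. Consider any measurable procedure that takes at most $n$ measurements of each variable, possibly choosing them sequentially, and then forms a predictor $\hat Z$. For every $\Sigma$,*

$$
E\int\{\hat Z(t)-Z(t)\}^T\Sigma^{-1}\{\hat Z(t)-Z(t)\}\,\mu(dt)\ \ge\ p\cdot IMSPE^{(1)}(A^*).
$$

*Observing all variables on $A^*$ and kriging each one separately attains this bound for all $\Sigma$ at once.*

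*Proof.* We use the standard conditioning argument for adaptive Gaussian sampling (Traub, Wasilkowski and Woźniakowski, 1988). Fix $\Sigma$. Each choice of a site and a variable is a function of the earlier data. By induction on the number of measurements, the conditional law of $Z$ given the history is the same as if the realized design $\xi$ had been fixed in advance. The conditional expected loss is therefore at least $IMSPE(\xi)$. By (8), this is at least $p\cdot IMSPE^{(1)}(A^*)$.

Separate kriging on $A^*$ does not use $\Sigma$, and its error covariance is $s(t;A^*)\Sigma$. This gives equality. ∎

### 5.4 Asymptotically optimal designs for models that are not proportional

We now drop assumption (2). Let $Z$ be stationary on $\mathbb R$, with known mean and

$$
\operatorname{Cov}\{Z(x+h),Z(x)\}=\int e^{i\omega h}F(\omega)\,d\omega .
$$

**Theorem 5.5.** *Suppose that $F$ is continuous and everywhere positive definite, and that $2\pi\omega^2F(\omega)\to\Gamma$ as $|\omega|\to\infty$, where $\Gamma$ is real and positive definite. Put $J(\xi)=\int_0^1\log\det C(t)\,dt$. Then, as $n\to\infty$, both $J(\xi_n^*)$ and the infimum of $J$ over all designs in $[0,1]$ with at most $pn$ measurements equal*

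$$
\log\det\Gamma-p\log n-2p+o(1).
$$

*Proof.* Fix $\epsilon\in(0,1)$. Choose $\omega_0$ so that $(1-\epsilon)\Gamma\preceq2\pi\omega^2F(\omega)\preceq(1+\epsilon)\Gamma$ for $|\omega|\ge\omega_0$.

*Lower bound.* On $[-\omega_0,\omega_0]$ the matrix $F$ is uniformly positive definite. So for $\theta$ large enough,

$$
F(\omega)\succeq\frac{(1-\epsilon)\Gamma}{2\pi(\omega^2+\theta^2)}\qquad\text{for all }\omega .
$$

The right side is the spectral density of the model of Section 5.2 with $\Sigma=(1-\epsilon)\Gamma/(2\theta)$. Every linear predictor has at least as large an error covariance under $F$ as under that model. Hence the same is true of $C(t)$.

Adding the end points to a design can only decrease $J$, and it gives a member of $\Xi_{n+2}$. Now apply (9), together with $f_0(d)/d=\log(2\theta d)-2+o(1)$ as $d\to0$. Uniformly over the designs,

$$
J(\xi)\ge\log\det\Gamma+p\log(1-\epsilon)-p\log n-2p+o(1).
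$$

*Upper bound.* Use linear interpolation on $\xi_n^*$. Let $t$ be at distances $a$ and $b$ from its two neighbours, with $a+b=d=1/(n-1)$. The error covariance is $\int|r(\omega)|^2F(\omega)\,d\omega$, where

$$
r(\omega)=1-\frac bd\,e^{-i\omega a}-\frac ad\,e^{i\omega b}.
$$

We have $|r(\omega)|\le\omega^2ab/2$. Also $\int|r(\omega)|^2(2\pi\omega^2)^{-1}d\omega=ab/d$, which is the variance of a Brownian bridge. Split the integral at $|\omega|=\omega_0$. For a constant $c$ independent of $n$ and $t$, and all large $n$,

$$
C(t)\preceq(1+\epsilon)\frac{ab}d\,\Gamma+c\,a^2b^2I_p\preceq(1+2\epsilon)\frac{ab}d\,\Gamma .
$$

The average of $\log(ab/d)$ over a gap is $\log d-2$. Letting $\epsilon\to0$ in both bounds completes the proof. ∎

The theorem covers the NS1 and NS2 models in Table 1 of Dasgupta et al. (2020), with the parameter values listed there. For NS2, collocated cokriging does not reduce to kriging, and that paper gives no optimal design.

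## 6 Illustrations

**Illustration 6.1.** *Individual and joint errors.*

Take two variables with unit variances, correlation $\rho$ and exponential covariance on the line. Each is measured once, at distance $\delta$ from $t$. Put $c=e^{-2\theta\delta}$.

If both are measured at $t-\delta$, then $M(t)=(1-c)I_2$. If the second measurement is moved to $t+\delta$, direct conditioning gives

$$
\{m_1,m_2\}=\Big\{\frac{1-c}{1-\rho c},\ \frac{1-c}{1+\rho c}\Big\},\qquad C_{11}=C_{22}=(1-c)\,\frac{1-\rho^2c}{1-\rho^2c^2}.
$$

With $\rho=0.9$ and $c=0.8$, separating the stations lowers the mean squared error of each variable by 27%. It also multiplies both the Mahalanobis loss and the generalized variance by 2.08, because the contrast $Z_1-Z_2$ is now predicted much less accurately.

**Illustration 6.2.** *A river reach.*

Dasgupta et al. (2020) estimated $\theta=17.12$ for pH on a reach of the Neyyar river with 17 stations. Suppose two variables follow model (2) with this exponential covariance and known means, and that 34 measurements are available, including both ends for each variable.

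By Theorem 5.2, 17 equispaced collocated stations are uniquely optimal for $IMSPE$, whatever the correlation. The value is 0.332 per variable. This design has $SGV=0.489$. By (10), no competing design has $SGV$ below 0.375, so its efficiency for that criterion exceeds 0.76.

## 7 Concluding remarks

For proportional models satisfying (M), Theorem 5.1 reduces the joint design problem to a univariate one. Collocation, which has usually been imposed for convenience, loses nothing under those criteria. This holds on branching rivers and lattices as well as on the line.

Two questions remain. First, Theorem 4.2 shows that the eigenvalue inequality fails for Matérn covariances with $\nu>1/2$, but it does not decide whether collocation still minimizes $IMSPE$ for them. Second, Theorem 5.3 gives the worst case over $\Sigma$ for the maximum generalized variance, and the exact minimax design for a given $\Sigma$ is left open.

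## Appendix A

We verify the examples of Section 3. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For finite $V$,

$$
\mathcal E(u):=u^TK_V^{-1}u=\min\{\|g\|_{\mathcal H}^2:\ g|_V=u\}.
$$

Suppose that $g\mapsto|g|$ does not increase the norm of $\mathcal H$. Then $\mathcal E(|u|)\le\mathcal E(u)$. Taking $u=e_x-e_y$ gives $(K_V^{-1})_{xy}\le0$, so (M) holds.

Suppose that $g\mapsto\min(g,1)$ does not increase the norm either. Then $\mathcal E(\mathbf 1)\le\mathcal E(\mathbf 1+\epsilon e_x)$ for all $\epsilon>0$. So the row sums of $K_V^{-1}$ are nonnegative, and (M+) holds.

*Graphs.* A conditional autoregression with nonnegative weights has a precision matrix with nonpositive off-diagonal entries, so the first property holds. For the exponential covariance on a tree, add the branch points to $V$. By the Markov property, the precision matrix of the enlarged set has entry $-r/(1-r^2)$ between neighbours with correlation $r$, and its other off-diagonal entries are zero. The first property again holds. For the Whittle–Matérn field with $\alpha=1$, the squared norm is proportional to $\int(g'^2+\kappa^2g^2)$, so both properties hold.

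*Completely monotone covariances.* A finite mixture of exponentials has spectral density $S(\omega^2)$, where $S(z)=\sum_kw_k/(z+\theta_k^2)$ and $w_k>0$. The function $S$ has exactly one zero $-\beta_j^2$ between each pair of consecutive poles and no other zeros, and $S'<0$ at each of them. Partial fractions give

$$
\frac1{S(\omega^2)}=c_0+c_1\omega^2+\sum_jd_j\frac{\omega^2}{\omega^2+\beta_j^2},
$$

with positive coefficients. By Plancherel's theorem, $\|g\|_{\mathcal H}^2$ is a positive combination of

$$
\int g^2,\qquad \int g'^2,\qquad \iint\{g(x)-g(y)\}^2e^{-\beta_j|x-y|}\,dx\,dy .
$$

Both properties hold for each term. A general mixture is strictly positive definite and is a pointwise limit of finite mixtures, so (M+) passes to the limit.

*Smoother Matérn covariances.* Let $R$ be the Matérn correlation function with $\nu>1/2$. As $h\to0$, the ratio $\{1-R(2h)\}/\{1-R(h)\}$ tends to $2^{\min(2\nu,2)}>2$. So $R(2h)<R(h)^2$ for small $h$. The sites $-h,0,h$ then have two positive partial correlations and one negative one, which contradicts (M).

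## Appendix B

We show that for every $\xi\in\Xi_n$ there is a site $t\in(0,1)$ with

$$
\prod_is_i(t)\ge\prod_kq(c_k,c_{p+1-k}),\qquad c_k=u_kd .
$$

The choice of $t$ follows an idea used for polarization on the circle by Hardin, Kendall and Saff (2013).

Adding sites only lowers the $s_i$, so assume that $\sum_i|A_i|=pn$. Extend each $A_i$ with period 1. List all the points, with multiplicity, as a nondecreasing sequence $(x_j)_{j\in\mathbb Z}$. Then $x_{j+N}=x_j+1$, where $N=p(n-1)$, and $c_k=(k-\frac12)/N$.

Write $x_j=c+j/N+z_j$, with $c$ chosen so that the periodic sequence $(z_j)$ sums to zero over a period. Its partial sums are then periodic. Let $J$ be an index at which they are smallest. For all $k\ge1$,

$$
\sum_{j=1}^kz_{J+j}\ge0,\qquad\sum_{j=1}^kz_{J+1-j}\le0 .
$$

Put $t=c+(J+\frac12)/N$. Then

$$
x_{J+k}-t=c_k+z_{J+k},\qquad t-x_{J+1-k}=c_k-z_{J+1-k}.
$$

In particular $x_J<t<x_{J+1}$. After shifting $J$ by a multiple of $N$, we have $t\in(0,1)$.

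Let $\ell_i$ and $r_i$ be the distances from $t$ to the nearest points of $A_i$ on the left and right. Write $\ell_{[k]}$ and $r_{[k]}$ for their values in increasing order. Different variables correspond to different terms of the list $(x_j)$. Hence

$$
\sum_{j\le k}\ell_{[j]}\ge\sum_{j\le k}c_j,\qquad \sum_{j\le k}r_{[j]}\ge\sum_{j\le k}c_j\qquad(k=1,\dots,p). \tag{11}
$$

The symmetric function $g=\log q$ satisfies

$$
g_a=\theta[\coth(\theta a)-\coth\{\theta(a+b)\}]>0,\qquad g_{aa}<0,\qquad g_{ab}>0 .
$$

Since $g_{ab}>0$, the sum $\sum_ig(\ell_i,r_i)$ is smallest when the two sequences are paired in opposite order. Thus

$$
\sum_i\log s_i(t)\ge\sum_kg(\ell_{[k]},r_{[p+1-k]}).
$$

For $0\le\tau\le1$, put $a_k=(1-\tau)c_k+\tau\ell_{[k]}$ and $b_k=(1-\tau)c_k+\tau r_{[k]}$. Both sequences are nondecreasing in $k$. The derivative of $\sum_kg(a_k,b_{p+1-k})$ with respect to $\tau$ is

$$
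\sum_kg_a(a_k,b_{p+1-k})(\ell_{[k]}-c_k)+\sum_kg_a(b_k,a_{p+1-k})(r_{[k]}-c_k).
$$

In each sum the factors $g_a$ are positive and nonincreasing in $k$. By (11) and summation by parts, the derivative is nonnegative. Comparing $\tau=1$ with $\tau=0$ proves the claim. ∎
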